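# A SUPERPOLYNOMIAL LOWER BOUND FOR SOLVING FIXED POINT PROBLEMS IN AN UNKNOWN NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study methods that can evaluate a nonexpansive mapping $S$ on $\mathbb R^n$ but are not told the norm in which it is nonexpansive. We prove that, for large $n$, every such method, deterministic or randomized, needs $n^{\Omega(\log n/\log\log n)}$ evaluations in the worst case to reach the residual $2^{-n}$. This holds for strict contractions with values in a cube, even if the norm is known up to the factor $\log n$. When the norm is known exactly, $O(n^3)$ evaluations suffice for the same mappings. Consequently, the split common fixed point problem in finite-dimensional Banach spaces cannot be solved with a number of evaluations polynomial in the dimension and in $\log(1/\varepsilon)$ if the norms are not supplied.

**Key words:** *nonexpansive mapping, unknown norm, oracle complexity, shrinking projection method, split common fixed point problem*

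## 1. Introduction

Given nonexpansive mappings $S_1,S_2$ of two normed spaces and a bounded linear operator $T$ between them, the *split common fixed point problem* (SCFPP) [2] asks for a point

$$x^\dagger\in \mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2)).\tag{1.1}$$

Ha [1] solved (1.1) in Hilbert spaces by the shrinking projection method of [3], without any estimate of $\|T\|$. That method does use the norms of the spaces, since it is built from cuts of the form

$$\{z:\ \|Sx_n-z\|\le\|x_n-z\|\}.\tag{1.2}$$

We ask whether these norms can be dispensed with as well. For one mapping, Halpern's iteration [4] never uses the norm, and it reaches the residual $\varepsilon$ in $O(1/\varepsilon)$ steps [5]. In dimension $d$, however, cuts such as (1.2) reduce the number of evaluations to a polynomial in $d$ and $\log(1/\varepsilon)$. This was proved for $\ell_2$ in [6], for $\ell_\infty$ in [7] and for all $\ell_p$ in [8]. Polynomial running time is now known for every fixed finite $p$ [9].

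The closest work to our question is that of Daskalakis, Farina and Zhang [10, Section 4.1]. They obtain a polynomial bound for norms $\|Px\|_q$, with $q$ even and bounded, without knowing $P$ or $q$. One might therefore hope for a single polynomial method that serves all norms.

The lower bounds known to us do not exclude this. At high accuracy the bound for $\ell_p$ in [11] is $\Omega(d\log(1/\varepsilon)/\log d)$. The exponential bound of [12] needs a Lipschitz constant above one, and the hardness result of [13] concerns general metrics.

In this paper we show that no such method exists (Theorem 3.1). The proof joins $m$ independent problems into one mapping that forces a method to solve them in turn. The cost is multiplied by $m$. Apart from additive terms, the dimension grows only by a polylogarithmic factor and $\log(1/\varepsilon)$ only by a factor of three, so the operation can be iterated. Hiding successive directions by random choices is a standard device in lower bounds for optimization; see [14]. The main work here is to let the $m$ problems share a small space while keeping the Lipschitz constant at most one.

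## 2. Preliminaries

A *method* chooses query points adaptively, receives the exact value of $S$ at each of them, and finally outputs a point. It may use randomness and unlimited computation. Logarithms are natural. We write $t_+=\max\{t,0\}$ and $[t]=\min\{1,t_+\}$.

We estimate Lipschitz constants by differentiating along lines, and all statements about derivatives hold almost everywhere. We repeatedly use the fact that two Lipschitz functions on a line have equal derivatives almost everywhere on the set where they agree.

In any normed space put $\mathrm{sh}(y,r)=(1-r/\|y\|)_+\,y$ for $r\ge0$, with $\mathrm{sh}(0,r)=0$.

**Lemma 2.1.** *We have $\|\mathrm{sh}(y,r)-\mathrm{sh}(\tilde y,\tilde r)\|\le\|y-\tilde y\|+|r-\tilde r|$.*

*Proof.* The dependence on $r$ is clear. For fixed $r<\|y\|$, the derivative along a line is $(1-r/\|y\|)y'+r\|y\|'\,y/\|y\|^2$. Its norm is at most $\|y'\|$. □

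Let $m\ge3$ and $0<c<1$. We call $u_1,\dots,u_m\in\{\pm1\}^b$ *balanced* if, for all distinct $i,j,l$, the pair $(u_{ia}u_{ja},u_{ia}u_{la})$ takes each of its four values for between $(1-c)b/4$ and $(1+c)b/4$ indices $a$. By Hoeffding's inequality, independent uniform sign vectors are balanced with probability at least $1/2$ when $b\ge8c^{-2}\log(16m^3)$.

Let $(Y,|\cdot|)$ be a normed space and $z=(z_1,\dots,z_b)\in Y^b$. Denote by $r_i$ the mean and by $\nu_i$ the diameter of the points $u_{ia}z_a$, $1\le a\le b$. For $l\ne i$, divide these points into two classes according to the sign of $u_{ia}u_{la}$. Let $r_{il}$ be the midpoint of the two class means, and let $\nu_{il}$ be the larger class diameter. An empty class has mean and diameter zero.

The $r$'s are linear in $z$, and the $\nu$'s are seminorms bounded by $2\max_a|z_a|$. We write $w\otimes u=(u_aw)_a$.

**Lemma 2.2.** *Let $i,j,l$ be distinct. For balanced vectors the following hold.*

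*(i) $\nu_i\le\nu_{ij}+\nu_{il}$, $\ |r_{il}-r_i|\le c\nu_i/2$, $\ \nu_{il}\le\nu_l$ and $|r_{il}|\le\nu_l/2$.*

*(ii) If $z=w\otimes u_l$, then $\nu_l=\nu_{li}=\nu_{il}=0$, $\ r_l=r_{li}=w$, $\ r_{il}=0$ and $|r_i|,|r_{ij}|\le c|w|$.*

*Moreover, without the balance assumption:*

*(iii) If $z,u_i$ are fixed and $u_l$ is uniform, then $\mathbb P(\nu_{il}<\nu_i/2)\le2^{2-b}$.*

*Proof.* (i) Given two indices, some index has the $j$-class of the first and the $l$-class of the second. This gives the first inequality. The second holds because each class contains a fraction of the indices within $c/2$ of $1/2$. For the last two, note that $u_{ia}z_a$ equals $u_{la}z_a$ on one class and $-u_{la}z_a$ on the other.

(ii) This follows directly from the definitions and the balance condition.

(iii) Suppose $\nu_i>0$ and fix two indices that attain the diameter. Every other point is at distance at least $\nu_i/2$ from one of these two, and so must avoid its class. This prescribes the remaining $b-2$ signs. □

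## 3. Main results

**Theorem 3.1.** *For every sufficiently large $n$ there are a fixed norm $|\cdot|$ on $\mathbb R^n$ and a random pair, consisting of a norm $\|\cdot\|$ and a mapping $S:\mathbb R^n\to[-1,1]^n$, with the following properties.*

*(a) $|x|\le\|x\|\le(\log n)|x|$ and $\frac12\|x\|_\infty\le\|x\|\le n\|x\|_\infty$.*

*(b) $\|Sx-Sy\|\le(1-2^{-n})\|x-y\|$.*

*(c) Suppose that a method knows the distribution of the pair, but learns about its realization only through at most $n^{\log n/(21\log\log n)}$ evaluations of $S$. Then its output $x$ satisfies $\|x-Sx\|_\infty\le2^{-n}$ with probability less than $1/100$.*

Fix integers $m\ge3$ and $k\ge1$, and put

$$K=5k+1,\quad D=2m,\quad\beta=2^{-9},\quad\theta=\beta/K,\quad\Lambda=1+\theta,$$
$$c=2^{-15}/K,\qquad b=\lceil8c^{-2}\log(16m^3)\rceil.$$

Let $Y_0=\mathbb R^b$ with $|\cdot|=\|\cdot\|_\infty$. Let $Y_{h+1}=(\mathbb R^b)^{2m}\times Y_h^b$, with elements $x=(\xi_1,\zeta_1,\dots,\xi_m,\zeta_m;x_1,\dots,x_b)$ and norm

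$$|x|=\max\Big\{\tfrac12\sum_l(\|\xi_l\|_\infty+\|\zeta_l\|_\infty),\ \max_a|x_a|\Big\}.$$

Put $\gamma_0=1/2$ and $\gamma_{h+1}=(\theta/32)^m\theta\gamma_h^3/(KD^2)$.

An *instance of level $h$* is a norm $\|\cdot\|$ on $Y_h$ together with a mapping $S:Y_h\to Y_h$ such that:

- $|y|\le\|y\|\le(5h+1)|y|$;
- $S$ is $(1-\gamma_h)$-Lipschitz for $\|\cdot\|$;
- $\|Sy\|\le D$ for all $y$, and $Sy=0$ if $|y|\ge2D/\gamma_h$.

A random instance of level $h$ is *hard* if every deterministic method with $m^h$ queries has probability at most $P_h=(14m^3)^h2^{-b}$ of querying a point within $\|\cdot\|$-distance $1/4$ of the fixed point.

**Construction 3.2.** Let $h<k$ and $\gamma=\gamma_h$. Take independent copies $(\|\cdot\|_j,S_j)$, $1\le j\le m$, of a random instance of level $h$, with fixed points $y_j^\dagger$. Independently choose uniform vectors $\sigma_j,\rho_j,u_j\in\{\pm1\}^b$, and condition on the $u_j$ being balanced. Put

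$$\omega=\theta\gamma^2/(KD),\qquad p_j=\omega y_j^\dagger,\qquad\varepsilon_j=\gamma\omega(\theta/32)^{j-1}.$$

Thus $\|p_j\|_j\le\theta/2$ and $\gamma_{h+1}=\varepsilon_{m+1}/D$.

*The norm.* On $\mathbb R^2\times Y_h$ let

$$N_j(\tau,t,y)=\theta|\tau|+\max\{|\tau|,\ |t|+\|y\|_j\}.$$

Let $\iota_j(\tau,t,y)\in Y_{h+1}$ have $\xi_j=\tau\sigma_j$, $\zeta_j=t\rho_j$, $(x_a)=(y+\tau p_j)\otimes u_j$, and all other blocks zero. The unit ball of the new norm $\|\cdot\|_+$ is the convex hull of three kinds of *generators*:

1. the vectors $\iota_j(X)$ with $N_j(X)\le1$;
2. the vectors supported in one block $\xi_j$ or $\zeta_j$, with maximum norm at most $1/2$;
3. the vectors with all $\xi_j,\zeta_j$ zero and $\max_a|x_a|\le1/(5h+2)$.

*The readings.* For $x\in Y_{h+1}$ define

$$\tau_l=[\min_a\sigma_{la}\xi_{la}],\qquad t_l=[\min_a\rho_{la}\zeta_{la}],\qquad\delta_l=(\tau_l-t_l)_+,$$
$$z=(x_a)-\sum_l(\tau_l-\delta_l)\,p_l\otimes u_l,\qquad M=\sum_l(\theta\tau_l+t_l+\tfrac34\delta_l).$$

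With the $r$'s and $\nu$'s evaluated at $z$, put, for $i<l$,

$$g_i=\tfrac18\sum_{j>i}\delta_j-\beta\nu_i,\qquad g_{il}=\tfrac14\delta_l-4\beta\nu_{il},\qquad\chi_{il}=\Big[1+\frac{g_{il}-g_i}{\beta\nu_i}\Big].$$

Here $g_m=-\beta\nu_m$, and $\chi_{il}=0$ if $\nu_i=0$. Then put

$$y_i=r_i-\delta_ip_i+\sum_{l>i}\chi_{il}(r_{il}-r_i),$$
$$B_i=M-\tfrac34\delta_i+\max\{g_i,\max_{l>i}g_{il}\},\qquad E_j=\min_{i\le j}(B_i-\|y_i\|_i),\qquad E_0=+\infty,$$
$$A_1=M+\tfrac14\delta_1,\qquad A_j=\min_{i<j}\big(M-\tfrac34\delta_i+g_{ij}-\|r_{ij}-\delta_ip_i\|_i\big)\quad(j>1).$$

*The output of stage $j$.* Suppressing the index $j$ on the left, put

$$\alpha=[A_j/\Lambda-j+1],\qquad\pi=[E_j/\Lambda-j+1],\qquad q=B_j-\Lambda(j-1)-\theta\alpha,$$
$$\hat\tau=\max\{\alpha,\pi\},\qquad\hat t=\min\{\hat\tau,(q-\|y_j\|_j)_+\},\qquad\hat y=\mathrm{sh}(y_j,q_+),$$
$$H=\omega\min\{\hat\tau,\tau_j\}\Big(S_j\big(y_j^\dagger+\hat y/(\omega\tau_j)\big)-y_j^\dagger\Big)\qquad(H=0\text{ if }\tau_j=0),$$
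$$G=\big(8\varepsilon_{j+1}-\tfrac12\theta\varepsilon_j(1-\hat\tau)-\tfrac12\gamma\|\hat y\|_j\big)_+,\qquad\bar\tau=\min\{1,\hat\tau+\varepsilon_j(2-\hat\tau)\},$$
$$(\bar t,\bar y)=(1,0)+\mathrm{sh}\big((\hat t-1,\ H-(\bar\tau-\hat\tau)p_j),\ G\big),$$
$$X_j=\mathrm{sh}\big((\bar\tau,\bar t,\bar y),\ (\Lambda(j-1)-E_{j-1})_+\big).$$

The three uses of $\mathrm{sh}$ refer to the norms $\|y\|_j$, $|t|+\|y\|_j$ and $N_j$, respectively.

*The mapping.* Finally, put

$$\Phi x=\sum_j\iota_j(X_j),\qquad S^+x=(1-2\gamma_{h+1})\,[\,2-\gamma_{h+1}|x|/D\,]\;\Phi x.$$

Informally, stage $j$ travels from $(0,0,0)$ to $(1,1,0)$. Its first coordinate switches on a scaled copy of $S_j$. The gate $G$ lets the second coordinate move only after that copy has been solved. The subspaces $Y_h\otimes u_j$ need not be linearly independent, so one stage can disturb the reading $y_i$ of another. The weights $\chi_{il}$ cancel this disturbance exactly in the one case where the Lipschitz estimate has no room for it.

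**Theorem 3.3.** *The pair $(\|\cdot\|_+,S^+)$ is an instance of level $h+1$. If the given random instance is hard, then so is the new one.*

*Proof.* The proof has six steps.

**Step 1.** For each $i$, at most one $\chi_{il}$ is positive. Moreover, $A_j\le E_{j-1}$.

For distinct $j,l>i$, Lemma 2.2(i) gives

$$(g_{ij}-g_i+\beta\nu_i)+(g_{il}-g_i+\beta\nu_i)\le4\beta(\nu_i-\nu_{ij}-\nu_{il})\le0.$$

This proves the first claim. Together with Lemma 2.2(i), it yields, for $i<j$,

$$\|y_i-(r_{ij}-\delta_ip_i)\|_i\le(1-\chi_{ij})Kc\,\nu_i\le(1-\chi_{ij})\beta\nu_i\le\max\{g_i,g_{ij}\}-g_{ij}.$$

Hence $B_i-\|y_i\|_i$ is at least the $i$-th term of the minimum defining $A_j$. This proves the second claim.

**Step 2.** Put $F_j=E_j-\Lambda j+4\varepsilon_{j+1}$, so that $F_0>F_1>\dots>F_m$. Then

$$X_j=0\ \text{ if }F_{j-1}\le0,\qquad X_j=(1,1,0)\ \text{ if }F_j\ge0.\tag{3.1}$$

Suppose that $E_{j-1}\le\Lambda(j-1)$. Step 1 gives $\hat\tau=0$. Since $8\varepsilon_{j+1}=\theta\varepsilon_j/4$, we have $G=0$, and so

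$$(\bar\tau,\bar t,\bar y)=2\varepsilon_j(1,0,-p_j).\tag{3.2}$$

This vector has norm $2\Lambda\varepsilon_j\le4\varepsilon_j$, which proves the first half of (3.1).

In general, $q-\|y_j\|_j\ge E_j-\Lambda(j-1)-\theta\alpha$. If $\pi>\alpha$, the right side exceeds $\pi$. Therefore $(\hat\tau,\hat t,\hat y)$ always equals one of

$$(\pi,\pi,0),\qquad(\alpha,\alpha,0),\qquad\big(\alpha,\ (q-\|y_j\|_j)_+,\ \mathrm{sh}(y_j,q_+)\big).\tag{3.3}$$

In each case

$$L:=\theta(1-\hat\tau)+1-\hat t+\|\hat y\|_j\le(\Lambda j-E_j)_+.$$

In the first two cases this follows from $\hat\tau\ge\pi$. In the third it follows from $\hat t-\|\hat y\|_j\ge q-\|y_j\|_j$.

Now let $F_j\ge0$. Then $L\le4\varepsilon_{j+1}$, so $\bar\tau=1$ and $G\ge8\varepsilon_{j+1}-L\ge L$. Since $\|H\|_j\le\|\hat y\|_j$, the pair that is shrunk by $G$ has norm at most $L$. Thus $(\bar t,\bar y)=(1,0)$. The last shrinking is inactive, because $E_{j-1}\ge E_j>\Lambda(j-1)$. This proves (3.1).

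**Step 3.** If $x$ moves along a line whose velocity is a generator, then for every $j$

$$|A_j'|\le1,\qquad\theta|\alpha'|+|q'|+\|y_j'\|_j\le1,\qquad|E_j'|\le1.\tag{3.4}$$

Since $q'=B_j'-\theta\alpha'$, the last inequality follows from the second one, applied to all stages. Note that $\alpha'$ is either $0$ or $A_j'/\Lambda$.

We begin with a general estimate. Suppose that $\max_a|z_a'|\le e$ and $\sum_l|\delta_l'|\le e$. Then every $\nu$ has derivative at most $2e$ in absolute value, and $|\chi_{jl}'|\le e/(\beta\nu_j)$ where $\nu_j>0$. Step 1 and Lemma 2.2(i), applied to $z$ and to $z'$, give

$$\Big\|\Big(\sum_{l>j}\chi_{jl}(r_{jl}-r_j)\Big)'\Big\|_j\le Kc\Big(e+\frac e{2\beta}\Big)\le\frac e{100}.\tag{3.5}$$

The sum is continuous and vanishes where $\nu_j=0$, so it is Lipschitz on the whole line.

For a generator of the third kind take $e=1/(5h+2)$. Then

$$|B_j'|\le\tfrac e{64},\qquad|A_j'|\le(5h+1+\tfrac1{64})e,\qquad\|y_j'\|_j\le(5h+1+\tfrac1{100})e.$$

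Since $2\theta\le e/64$, (3.4) follows.

Every other generator belongs to a single stage $l$. Among the $\tau$'s and $t$'s only $\tau_l,t_l$ move, and $(x_a')=w\otimes u_l$ for some $w$. With $\eta=\|w-\tau_l'p_l\|_l$ we have

$$\theta|\tau_l'|+\max\{|\tau_l'|,\ |t_l'|+\eta\}\le1.\tag{3.6}$$

For the second kind this is immediate. For $\iota_l(\tau,t,y)$ we have $\tau_l'\in\{\tau,0\}$ and $t_l'\in\{t,0\}$, and when $\tau_l'=0$ we use $\eta\le\|y\|_l+\theta|\tau|$.

Put $e=\eta+|\delta_l'|\le2$. Since $z'=(w-\tau_l'p_l+\delta_l'p_l)\otimes u_l$, estimate (3.5) applies. Put

$$\varphi_s=\theta\tau_l'+t_l'+s\delta_l'.$$

As $\delta_l'\in\{0,\tau_l'-t_l'\}$, (3.6) gives $|\varphi_0|\le1-\eta$ and $|\varphi_1|\le1$. For $s\in\{3/4,7/8\}$, the convex combination $\varphi_s$ of these two numbers is therefore bounded in absolute value by both $1-\eta/8$ and $1-|\delta_l'|/8$. Thus

$$|\varphi_{3/4}|,\ |\varphi_{7/8}|\le1-e/16.\tag{3.7}$$

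We use Lemma 2.2(ii) throughout the following cases.

*Case 1: $l=j$.* Here $A_j'=\varphi_1$, $B_j'=\varphi_0$ and $\|y_j'\|_j=\eta$. If $\alpha'=0$ or $\delta_j'=0$, then $\theta|\alpha'|+|q'|=|\varphi_0|$. Otherwise $\alpha'=\tau_j'$ and $q'=t_j'$. In both situations (3.4) follows.

For $l\ne j$, we distinguish whether the minimum defining $A_j$ is attained at $i=l$ or not. Accordingly,

$$|A_j'-\varphi_0|\le\eta\qquad\text{or}\qquad|A_j'-\varphi_{3/4}|\le e/32.\tag{3.8}$$

The second alternative holds whenever $l>j$. In particular $|A_j'|\le1$. We also have

$$\theta|\alpha'|+|q'|\le\begin{cases}\max\{|B_j'|,2\theta\}&\text{if }A_j'B_j'\ge0,\\ |B_j'|+2\theta|A_j'|&\text{if }A_j'B_j'<0.\end{cases}\tag{3.9}$$

*Case 2: $l>j$, and $g_{jl}$ attains the maximum in $B_j$.* At such points $y_j=r_{jl}-\delta_jp_j$. Hence $y_j'=0$ and $B_j'=\varphi_1$. If $A_j'B_j'<0$, then (3.8) and $\varphi_{3/4}=\frac34\varphi_1+\frac14\varphi_0$ give $|\varphi_1|\le5/12$. So (3.4) follows from (3.9).

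*Case 3: $l\ne j$, and another term attains the maximum.* Now $|B_j'-\varphi_s|\le e/64$ for some $s\in\{3/4,7/8\}$. Also $\|y_j'\|_j\le Kce+e/100\le e/64$. By (3.7),

$$|B_j'|+\|y_j'\|_j\le1-e/32.$$

If $A_j'B_j'<0$, then $|A_j'|\le|A_j'-B_j'|\le2e$ by (3.8). Since $4\theta\le1/32$, (3.4) again follows from (3.9).

**Step 4.** The pair $(\|\cdot\|_+,S^+)$ is an instance of level $h+1$.

Every generator has $|\cdot|$-norm at most one. Decomposing $x$ into generators of the second and third kinds gives $\|x\|_+\le(4+5h+2)|x|$. Thus the norm satisfies the required bounds.

Move again along a generator. By (3.3), (3.4) and Lemma 2.1,

$$N_j(\hat\tau',\hat t',\hat y')\le1.\tag{3.10}$$

In the third case of (3.3) we have used that one of the last two components is always zero.

Put $R=3KD/\gamma$. The mapping $v\mapsto S_j(y_j^\dagger+v)-y_j^\dagger$ is bounded by $R$ and is constant for $\|v\|_j\ge R$. Hence $H$ is continuous, and the product rule gives

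$$\|H'\|_j\le(1-\gamma)\|\hat y'\|_j+2\omega R=(1-\gamma)\|\hat y'\|_j+6\theta\gamma.\tag{3.11}$$

Next, $|\bar\tau'-\hat\tau'|=|\hat\tau'|-|\bar\tau'|\ge\varepsilon_j|\hat\tau'|$. Since $\|p_j\|_j\le\theta/2$, Lemma 2.1 and the definition of $G$ give

$$\theta|\bar\tau'|+|\bar t'|+\|\bar y'\|_j\le\theta|\hat\tau'|+|\hat t'|+\|H'\|_j+\tfrac12\gamma\|\hat y'\|_j.$$

Where $\hat y=0$ we have $H=0$, and the right side is at most one by (3.10). Where $\hat y\ne0$ we have $\hat t=0$. By (3.10) and (3.11), the right side is then at most $1-\frac12\gamma(1-\theta)+6\theta\gamma\le1$. Since also $\Lambda|\bar\tau'|\le1$, we obtain $N_j(\bar\tau',\bar t',\bar y')\le1$.

Where the last shrinking is active, it acts on the constant vector (3.2), and $|E_{j-1}'|\le1$. Therefore $N_j(X_j')\le1$ in all cases.

By (3.1), $X_j'=0$ unless $F_{j-1}>0>F_j$, and this holds for at most one $j$. Hence $\|\Phi'\|_+\le1$. Every unit vector is a convex combination of generators, so $\Phi$ is nonexpansive. For the same reason $E_m$ is $1$-Lipschitz.

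We have $N_j(X_j)\le2$, so $\|\Phi x\|_+\le D$. Thus $S^+$ has Lipschitz constant at most $(1-2\gamma_{h+1})(1+\gamma_{h+1})\le1-\gamma_{h+1}$. It also has the required bound and support.

Finally, let $x^*=\sum_j\iota_j(1,1,0)$. At this point $z=0$ and $E_m=\Lambda m$. By (3.1), $\Phi=x^*$ on the ball of radius $4\varepsilon_{m+1}$ about $x^*$. Since $\|x^*\|_+\le D$, the fixed point of $S^+$ is $(1-2\gamma_{h+1})x^*$. In particular,

$$t_m>0\ \text{ at every point within distance }1/4\text{ of the fixed point.}\tag{3.12}$$

**Step 5.** Call $x$ *$j$-blind* if:

- (B1) $t_j=0$, and $\tau_l=t_l=0$ for all $l>j$;
- (B2) $\nu_{il}\ge\nu_i/2$ whenever $i\le j<l$;
- (B3) $\tau_j=0$ or $\|r_j/(\omega\tau_j)-y_j^\dagger\|_j>1/4$.

Let $\mathcal D_j$ consist of $\sigma_j$, $u_j$, and all instances and sign vectors with index less than $j$. We claim that, for $j$-blind $x$, the value $S^+x$ is determined by $x$, by $\mathcal D_j$ and, if $\tau_j>0$, by the single value $S_j(r_j/(\omega\tau_j))$.

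By (B1), $z$, $M$ and all $\delta_l$ are determined by $x$ and $\mathcal D_j$. For $i\le j<l$, conditions (B1) and (B2) give $g_{il}\le g_i-\beta\nu_i$. So $\chi_{il}=0$, and $g_{il}$ can be omitted from $B_i$. Consequently $X_1,\dots,X_{j-1}$, $E_{j-1}$ and $A_j$ are determined by $x$ and $\mathcal D_j$.

Consider stage $j$, and put

$$W=\sum_{i<j}(\Lambda-\theta\tau_i-t_i-\tfrac34\delta_i)\ \ge\ \tfrac14\sum_{i<j}\delta_i.$$

Then $B_j-\Lambda(j-1)=\theta\tau_j-W-\beta\nu_j$, and

$$A_j-\Lambda(j-1)=\Lambda\tau_j-W-\max_{i<j}\big(\tfrac34\delta_i+4\beta\nu_{ij}+\|r_{ij}-\delta_ip_i\|_i\big),$$

where an empty maximum is zero. By Lemma 2.2(i), the maximum is at most $4W+K\nu_j$. Therefore $\tau_j-5W-K\nu_j\le\alpha\le\tau_j$, and

$$q\le\theta(5W+K\nu_j)-W-\beta\nu_j\le0.$$

It follows that $E_j-\Lambda(j-1)\le\theta\alpha$. Hence $F_j<0$, and all later stages vanish by (3.1). It also follows that $\pi\le\alpha$ and

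$$(\hat\tau,\hat t,\hat y)=(\alpha,\ 0,\ r_j-\tau_jp_j).$$

If $\alpha\le1/2$, then $G=0$ by the choice of $\varepsilon_{j+1}$. If $\alpha>1/2$, then (B3) gives $\frac12\gamma\|\hat y\|_j>\varepsilon_1/16$, and again $G=0$. Thus

$$\bar t=0,\qquad\bar y+\bar\tau p_j=\omega\alpha\,S_j\big(r_j/(\omega\tau_j)\big),$$

where the right side is zero if $\tau_j=0$. The unknown point $y_j^\dagger$ has cancelled.

If the last shrinking is active, it multiplies (3.2) by a number determined by $E_{j-1}$. So $\iota_j(X_j)$ is determined as claimed.

**Step 6.** The new instance is hard.

Take a deterministic method with $m^{h+1}$ queries, and divide them into $m$ consecutive batches of size $m^h$. For the moment, do not condition on the $u_j$ being balanced.

Consider a simulated run in which every query of batch $j$ is answered by the formulas of Step 5, whether or not it is $j$-blind. In this run, the queries of batch $j$ depend only on $\mathcal D_j$ and $S_j$. They are therefore independent of $\rho_j$ and of all sign vectors with larger index.

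For each such query, (B1) fails with probability at most $2m2^{-b}$. Evaluate (B2) and (B3) with the vector $z$ computed from $\mathcal D_j$, which is the true one when (B1) holds. By Lemma 2.2(iii), (B2) fails with probability at most $m^22^{2-b}$.

Conditionally on $\mathcal D_j$, batch $j$ is a deterministic method with at most $m^h$ queries to $S_j$. Hence (B3) fails somewhere in this batch with probability at most $P_h$.

Conditioning on balance at most doubles probabilities. So the probability that some query is not blind for its batch is at most

$$2mP_h+12m^{h+3}2^{-b}\le P_{h+1}.$$

Outside this event the real run coincides with the simulated one, by Step 5 and induction on the queries. Every query then has $t_m=0$, and (3.12) completes the proof. □

*Proof of Theorem 3.1.* At level $0$ take the maximum norm and $Sy=[\,2-\gamma_0|y|/D\,]\,u$, where $u$ is a uniform sign vector. The fixed point is $u$, and a first query is within $1/4$ of it with probability at most $2^{-b}$. Theorem 3.3 now yields a hard instance $(\|\cdot\|,\tilde S)$ of level $k$. By the choice of $b$, we have $P_k<1/100$.

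The recursions give

$$\dim Y_k\le b^k(b+4m),\qquad\log(1/\gamma_k)=O(3^km\log K),\qquad\tfrac12\|y\|_\infty\le|y|\le m\|y\|_\infty.$$

Take $m=\lceil\sqrt n\rceil$ and $k=\lfloor\log n/(10\log\log n)\rfloor$. For large $n$ we have $K\le\log n$ and $b\le(\log n)^4$. Hence $b^k\le n^{2/5}$, $\dim Y_k\le n$, and $\log(1/\gamma_k)\le n^{1/2+o(1)}$.

Write $\mathbb R^n=Y_k\times\mathbb R^{n-\dim Y_k}$. Extend both norms by taking the maximum with $\|\cdot\|_\infty$ on the second factor, and put

$$S(y,v)=\big(\tilde S(2Dy)/(2D),\ 0\big).$$

This mapping takes values in $[-1,1]^n$, and (a) and (b) hold.

Suppose that $x=(y,v)$ satisfies $\|x-Sx\|_\infty\le2^{-n}$. Then $2Dy$ is within $2DKm2^{-n}/\gamma_k\le1/4$ of the fixed point of $\tilde S$. Count the output as one more query. For large $n$, the method in (c) then makes at most $m^k$ queries. Fixing its random choices and applying hardness proves (c). □

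The following consequence concerns Problem (1.1).

**Corollary 3.4.** *Consider Problem (1.1) in uniformly convex and uniformly smooth spaces of dimension $d$, with a solution in $[-1,1]^d$. Suppose that the norms are not supplied, and that no bounds on their moduli of convexity and smoothness are imposed. Then no method always attains residuals at most $\varepsilon$ in $\|\cdot\|_\infty$, with probability at least $1/100$, using a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$. This is so even if $T$ and $S_2$ are the identity.*

*Proof.* Take $d=n$, $\varepsilon=2^{-n}$ and $S_1=S$ from Theorem 3.1. By (b), $S$ is nonexpansive for every norm whose distortion from $\|\cdot\|$ is at most $1+2^{-n}$. One such norm is $(\sum_f f(x)^p)^{1/p}$, where $f$ runs over a sufficiently fine finite net of the dual unit sphere and $p$ is a sufficiently large even integer. It is the norm of a subspace of $\ell_p$, so it is uniformly convex and uniformly smooth. □

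For completeness, we show that the difficulty is caused only by ignorance of the norm. The argument is the centerpoint method of [7, 8], combined with a theorem of Greenberg [15]. That theorem states: if $N$ voters have continuous convex preferences on a compact convex set $C\subset\mathbb R^d$, then there is $x\in C$ such that no point of $C$ is strictly preferred to $x$ by more than $dN/(d+1)$ voters.

**Proposition 3.5.** *Let $\|\cdot\|$ be a known norm on $\mathbb R^d$, and let $C$ be a known compact convex set of diameter at most $\Delta$. Let $S:C\to C$ be $(1-\gamma)$-Lipschitz, where $\gamma\in(0,1)$ is given, and let $0<\varepsilon\le\Delta$. Then $O(d^2\log(2\Delta/(\gamma\varepsilon)))$ evaluations suffice to find $x$ with $\|x-Sx\|\le\varepsilon$. In particular, if the norm in Theorem 3.1 is supplied, then $O(n^3)$ evaluations suffice there.*

*Proof.* Put $r=\gamma\varepsilon/4$, and take an $r$-net $Z_0\subset C$ with at most $(1+2\Delta/r)^d$ points. Regard each $z\in Z_i$ as a voter who prefers nearer points. Query a point $x_i$ given by Greenberg's theorem, and put

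$$Z_{i+1}=\{z\in Z_i:\ \|Sx_i-z\|<\|x_i-z\|\}.$$

Each step multiplies the number of points by at most $d/(d+1)$.

Let $x^\dagger$ be the fixed point. If $\|x_i-Sx_i\|>\varepsilon$, then $\gamma\|x_i-x^\dagger\|>2r$. In that case a net point within $r$ of $x^\dagger$ survives the cut. This can happen at most $(d+1)\log|Z_0|$ times in succession. □

**Remark 3.6.** The bound in Theorem 3.1 is superpolynomial but not exponential, and we do not prove a matching upper bound for unknown norms. The theorem concerns growing dimension. It does not exclude a bound polynomial in $\log(1/\varepsilon)$ in each fixed dimension.
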